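# Greedy Kullback–Leibler points attain nearly the quasi-Monte Carlo rate for smooth targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler points are computed one at a time, but their convergence has been proved only for global minimizers. We analyse the one-point-at-a-time rule itself. The target is a positive density on $R^d$, known up to a constant, whose logarithm is smooth with polynomially bounded derivatives and whose tails decay at least at a stretched-exponential rate. With the exponential kernel and a slowly shrinking bandwidth, the kernel density estimator on the first $n$ points integrates sufficiently smooth functions with error $n^{-1+o(1)}$, in every fixed dimension. If the target in the criterion is smoothed by the same kernel, the plain average over the points has this accuracy. No sequence achieves a better exponent. We also treat the sequential version, which evaluates the density only at the selected points and otherwise uses a kriging predictor. Its error is $O(n^{-1+\epsilon})$ for a suitable bandwidth, provided the log-ratio of the target to a known reference lies, up to a constant, in the native space of the Gaussian correlation.

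**Keywords** Deterministic sampling · Greedy algorithm · Gaussian process model · Quasi-Monte Carlo · Representative points

**Mathematics Subject Classification** 62K99, 65D32

## 1 Introduction

A deterministic sampler replaces a distribution by $n$ equally weighted points, in the hope of improving on the Monte Carlo (MC) error $n^{-1/2}$. In Bayesian computation and computer experiments, the density $f$ is usually unnormalized and expensive, and $n$ is seldom fixed in advance. The density may have several modes, or curved contours like the banana-shaped density of Haario et al. (1999). A common remedy is to add points greedily.

Wang and Sun (2024) defined Kullback–Leibler (KL) points as minimizers of the divergence of a kernel density estimator from $f$, and proved that global minimizers are consistent. Their two algorithms do not compute global minimizers. The first adds one point at a time while the bandwidth shrinks. The second also replaces $f$ by a kriging predictor, as in Joseph et al. (2015). No convergence theorem is given for either algorithm, and the advantage over MC is supported by simulation. Two classes of earlier results bear on this question.

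The first class concerns greedy rules with equal weights, such as kernel herding (Chen et al. 2010) and Stein points (Chen et al. 2018). Herding has error $O(1/n)$ under a condition that is essentially limited to finite-dimensional feature spaces (Bach et al. 2012). For general targets and infinite-dimensional classes of integrands, the guarantees known to us are no better than $n^{-1/2}$; see Pronzato (2023). The closest result for the KL criterion is due to Huix et al. (2024). Adapting Li and Barron (1999), they obtain divergence $O(\log n/n)$ when the target is a mixture of translates of a fixed Gaussian kernel. Through Pinsker's inequality, this again gives only the MC rate, up to a logarithm.

The second class improves on MC by other means. Discrepancy theory provides sequences with error nearly $1/n$ for general measures (Aistleitner and Dick 2014). Kernel thinning reaches this accuracy by compressing about $n^2$ random samples (Dwivedi and Mackey 2024; Li et al. 2024). Greedy rules are faster when all weights are re-optimized (Santin et al. 2022; arXiv:2612.30488). Chen et al. (2025) show that jointly stationary points of a kernel discrepancy integrate a fixed function with error of smaller order than that discrepancy.

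We show that the equal-weight greedy KL rule itself reaches nearly $1/n$. For smooth integrands, its integration error obeys the same bound as its divergence, so the square root in Pinsker's inequality is not lost. For smooth light-tailed targets on $R^d$, this holds at every sample size, under a shrinking bandwidth and without log-concavity. It continues to hold when $f$ is learned from the selected points by a sufficiently smooth and stable interpolant.

The main tool is an inequality comparing the cost of adding many points with the costs of adding each one separately. We combine it with the suffix-averaging argument of Shamir and Zhang (2013) for subgradient descent, a connection suggested by the duality in Bach (2015).

Section 2 treats a fixed kernel, and Sect. 3 a shrinking bandwidth. Section 4 gives the consequences for numerical integration, with lower bounds. Section 5 covers the sequential version, and Sect. 6 concludes. The proofs are collected in the Appendix.

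## 2 Greedy Kullback–Leibler points

Write $D(\varphi\|p)=\int\varphi\log(\varphi/p)$. Let $\{k_x:x\in\mathcal X\}$ be a measurable family of probability densities on a $\sigma$-finite measure space. A *mixture* is a density $\int k_x\,\nu(dx)$, where $\nu$ is a probability measure.

**Definition 1** Let $f_n=n^{-1}\sum_{i=1}^nk_{x_i}$. The points $x_1,x_2,\dots$ are *greedy KL points* of a density $p$ if, for each $n\ge2$, $x_n$ minimizes $D(f_n\|p)$ with the earlier points held fixed.

**Theorem 1** *Suppose that $k_x\le b$ for all $x$, with $B=\int b<\infty$, and that $p$ is a mixture. Let $x_1,x_2,\dots$ be greedy KL points of $p$ with $D_1=D(k_{x_1}\|p)<\infty$. Then*
$$D(f_n\|p)\le\frac{D_1+B(1+\log n)}{n}.$$
*If $|g|\le1$ and both $(1+g)p$ and $(1-g)p$ are mixtures, then*
$$\left|\int g\,(f_n-p)\right|\le\frac{D_1+2B(2+\log n)}{n}.\tag{1}$$

The first bound is of the type proved by Huix et al. (2024). The new assertion is (1). The smallest admissible $B$ is the normalizing constant of Shtarkov (1987), and no lower bound on $p$ is needed.

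For an example, let $X\sim F$ and $Y\mid X\sim k_X$, and let $p$ be the density of $Y$. Then (1) applies to $g(y)=E[\psi(X)\mid Y=y]$ whenever $|\psi|\le1$ and $E\psi(X)=0$.

## 3 Generating the points with a shrinking bandwidth

A general target is not a mixture for any fixed bandwidth. Shrinking the bandwidth, however, changes the criterion for all the points already chosen. We use the kernel preferred by Wang and Sun (2024), without truncation:
$$K_h(x)=c_dh^{-d}e^{-|x|/h},\qquad f_n(y)=\frac1n\sum_{i=1}^nK_{h_n}(y-x_i).$$

Let $\mathcal P^j$ be the class of $C^j$ functions on $R^d$ whose derivatives of orders $0,\dots,j$ grow at most polynomially. We assume that the density $f=e^{-V}$ and the bandwidths satisfy:

(A1) $V\in\mathcal P^{2d+4}$;

(A2) $V(x)\ge c|x|^\gamma-C$ for some $c,C>0$ and $\gamma\in(0,1]$;

(H1) $h_m$ is nonincreasing, and $h_m(\log m)^a\to0$ for every $a$;

(H2) $\limsup_m\, m\log(h_m/h_{m+1})<1/(d+1)$.

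The banana-shaped density and all finite mixtures of nondegenerate normal densities satisfy (A1)–(A2). Conditions (H1)–(H2) allow $h_m\propto m^{-\alpha}$ with $0<\alpha<1/(d+1)$, including the exponent $1/(d+4)$ recommended by Wang and Sun. They also allow $h_m=\exp(-\sqrt{\log m})$.

We consider two targets for the criterion:
$$p_h=f\quad(\textit{original criterion}),\qquad p_h=K_h*f\quad(\textit{smoothed criterion}).$$
Neither requires the normalizing constant of $f$. We work with the divergence itself, whereas the implementation of Wang and Sun uses a discretized upper bound for it. Put
$$\eta_n=\frac1{nh_n^{d+1}}.$$

**Algorithm 1** Greedy KL points with a shrinking bandwidth

1. Choose any initial points $x_1,\dots,x_{n_0}$, with $n_0\ge1$.
2. For $m>n_0$, hold $x_1,\dots,x_{m-1}$ fixed. Choose $x_m\in R^d$ so that $D(f_m\|p_{h_m})$ is within $\eta_m/m$ of its infimum.

The notation $\tilde O$ hides a factor $C(\log n)^C$. The constant may depend on $d$, $f$, the integrand, the bandwidth sequence and the initial points.

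**Theorem 2** *Assume (A1)–(A2) and (H1)–(H2). Under either criterion, the points of Algorithm 1 satisfy the following.*

(a) $D(f_n\|p_{h_n})=\tilde O(\eta_n)$.

(b) *For every $g\in\mathcal P^{2d+2}$,*
$$\left|\int g\,(f_n-p_{h_n})\right|=\tilde O(\eta_n).$$

(c) *For large $n$, every $x$ with $f(x)\ge\eta_n$ lies within $Ch_n\log n$ of one of $x_1,\dots,x_n$.*

Under the original criterion with $h_m=\exp(-\sqrt{\log m})$, part (b) says that $f_n$ reproduces smooth expectations under $f$ with error $n^{-1+o(1)}$. Part (c) is a space-filling property on all but a small part of the target mass.

## 4 Numerical integration

### 4.1 Averages over the points

Let
$$\mathrm{Err}_n(g)=\frac1n\sum_{i=1}^ng(x_i)-\int gf.$$

**Theorem 3** *Under the assumptions of Theorem 2, let $g\in\mathcal P^{4d+4}$.*

(a) *Under the smoothed criterion, $\mathrm{Err}_n(g)=\tilde O(\eta_n)$. In particular, $h_m=\exp(-\sqrt{\log m})$ gives*
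$$|\mathrm{Err}_n(g)|\le n^{-1+o(1)}.$$

(b) *Under the original criterion,*
$$\mathrm{Err}_n(g)=-\frac{d+1}{2}\,h_n^2\int f\,\Delta g+O(h_n^4)+\tilde O(\eta_n).$$

The leading term in (b) arises because the estimator matches $f$, so the points match its deconvolution. Klebanov (2024) discusses this effect for a related particle method.

For $h_n\propto n^{-1/(d+4)}$ we have $\eta_n\asymp h_n^3$. The plain average under the original criterion then has error of exact order $n^{-2/(d+4)}$ whenever $\int f\Delta g\ne0$. This is asymptotically slower than MC in every dimension. Integrating against $f_n$ removes the bias, and so does the smoothed criterion.

### 4.2 Lower bounds

**Proposition 1** *Assume (A1)–(A2) and (H1)–(H2).*

(a) *Let $g(y)=\exp(\mathrm i y_1)$, where $y_1$ is the first coordinate. For every sequence of points,*
$$\limsup_n n|\mathrm{Err}_n(g)|>0,\qquad\limsup_n n\left|\int g(f_n-f)\right|>0.$$

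(b) *For large $n$, every set of $n$ points satisfies $D(f_n\|p_{h_n})\ge c(\log n)^{-C}/(nh_n^d)$.*

The exponent $-1$ is therefore optimal among sequences. The divergence of the greedy points is also within a factor $\tilde O(1/h_n)$ of the global minimum. For $h_m=\exp(-\sqrt{\log m})$, this factor is $n^{o(1)}$.

## 5 Sequential Kullback–Leibler points for expensive densities

Now suppose that the unnormalized density is evaluated only at the selected points.

**Algorithm 2** Sequential KL points

1. Evaluate the density at the initial points.
2. Given the first $m$ evaluations, form a predictor $\hat f_m$.
3. Choose $x_{m+1}$ as in Algorithm 1, with $\hat f_m$ in place of $f$. Evaluate the density at $x_{m+1}$ and return to step 2.

Write $\|\cdot\|_{C^q}$ for the largest supremum norm of the derivatives of orders $0,\dots,q$. For an integer $q\ge1$, we assume:

(S1) $\hat f_m\propto fe^{-e_m}$, where $e_m(x_i)=0$ for $i\le m$ and $\sup_m\|e_m\|_{C^q}<\infty$;

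(S2) $\sup_n nh_n^{q+d+1}<\infty$.

**Theorem 4** *Assume (A1)–(A2), (H1)–(H2) and (S1)–(S2). Then all conclusions of Theorems 2 and 3 hold for Algorithm 2, with $p_h$ defined from the true density and constants depending also on (S1). In particular, the smoothed criterion with $h_n=n^{-1/(q+d+1)}$ uses $n$ evaluations and gives*
$$\mathrm{Err}_n(g)=\tilde O\big(n^{-q/(q+d+1)}\big),\qquad g\in\mathcal P^{4d+4}.$$

Condition (S1) asks for stability and does not assume that the predictor converges. The rule has no separate exploration step.

### 5.1 Kriging predictors

Let $f_0$ be a known positive reference function. Let $\mathcal H$ be the native (reproducing kernel Hilbert) space of a fixed correlation function, and suppose that $\log(f/f_0)=a+\psi$ with $a\in R$ and $\psi\in\mathcal H$.

Ordinary kriging returns the interpolant $\hat a+\hat\psi$ with the smallest $\|\hat\psi\|_{\mathcal H}$. Thus $\|\hat\psi\|_{\mathcal H}\le\|\psi\|_{\mathcal H}$, and interpolation at $x_1$ gives $|\hat a-a|\le\|\hat\psi-\psi\|_\infty$. Hence (S1) holds whenever $\|\cdot\|_{C^q}\le C\|\cdot\|_{\mathcal H}$.

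This is true for a Matérn correlation of smoothness greater than $q$, and the rate then beats MC as soon as $q>d+1$. For the Gaussian correlation it is true for every $q$. For each $\epsilon>0$, a suitable bandwidth therefore gives error $O(n^{-1+\epsilon})$ with one evaluation per point.

### 5.2 Optimization

The gradient of $f$ vanishes at a global maximizer. Under the assumptions of Theorem 4, the space-filling property therefore gives
$$\max f-\max_{i\le n}f(x_i)=O(h_n^2\log^2n).$$

## 6 Conclusion

For smooth light-tailed targets and smooth integrands, greedy KL points attain the best exponent available to a sequence. A well-specified Gaussian kriging predictor preserves this exponent up to any $\epsilon>0$.

The results have several limits. The constants depend on the dimension and may be large. We count points and density evaluations, not the arithmetic needed to minimize the criterion. The sequential theorem requires knowledge of $f$ up to a bounded factor, and we do not claim that its rate is optimal for finite $q$. It remains to close the gap $1/h_n$ in the divergence, and to handle boundaries when the bandwidth shrinks.

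## Appendix A: Proofs

### A.1 The cost of adding points

For $\sigma=\sum_{i=1}^m\delta_{x_i}$, put
$$u=\sum_{i=1}^mk_{x_i},\quad\varphi=\frac um,\quad\Phi(\sigma)=mD(\varphi\|p),\quad I(\sigma,x)=\Phi(\sigma+\delta_x)-\Phi(\sigma).$$
A finite mixture has finite divergence exactly when all its components do.

**Lemma 1** *Suppose that $\Phi(\sigma)<\infty$.*

(a) *With $\Lambda=\int k_x\log\{(\varphi+k_x/m)/p\}$, we have $\Lambda-2\le I(\sigma,x)\le\Lambda$.*

(b) *If $\sigma'$ consists of $m'\ge1$ of the points of $\sigma$, then $I(\sigma',x)\le I(\sigma,x)+\log(m/m')$.*

(c) *Let $k_{y_1},\dots,k_{y_T}\le b$ have finite divergence from $p$, with $b$ integrable, and put $u_+=u+\sum_jk_{y_j}$. For every bounded measurable function $\lambda\ge0$,*
$$\int u_+\Big(\log\frac{u_+}{mp}-\lambda\Big)\ge\Phi(\sigma)+\sum_{j=1}^TI(\sigma,y_j)+T-\int(u+b)(e^\lambda-1).$$

***Proof*** Pointwise, let $H(t)=t\log\{t/(mp)\}$. Then
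$$\int\{H(u+k_x)-H(u)\}=I(\sigma,x)+(m+1)\log(1+1/m),\tag{A.1}$$
and the last term lies in $[1,2]$. The integrand lies between $k_x\log\{(u+k_x)/(mp)\}$ and this quantity plus $k_x$. This proves (a).

For (b), write
$$I(\sigma,x)=\int\Big(\int_0^{k_x}\log\frac{u+z}{p}\,dz\Big)-\int_0^1\log(m+z)\,dz.$$
The first term increases with $u$. The second changes by at most $\log(m/m')$.

For (c), put
$$A=H(u_+)-H(u)-\sum_j\{H(u+k_{y_j})-H(u)\}=\sum_j\int_0^{k_{y_j}}\log\frac{u+\sum_{l<j}k_{y_l}+z}{u+z}\,dz.$$
Each ratio is at least one, and each denominator is at most $a=u+b$. Hence $A\ge\int_u^{u_+}\log_+(t/a)\,dt$. It follows that
$$\lambda(u_+-u)-A\le\int_u^\infty\{\lambda-\log_+(t/a)\}_+\,dt=\lambda b+a(e^\lambda-1-\lambda).$$
Equivalently, $A\ge\lambda u_+-(u+b)(e^\lambda-1)$. Integrate and use (A.1). □

The next lemma is the averaging argument of Shamir and Zhang (2013).

**Lemma 2** *Let $A_i$ be the mean of the real numbers $a_i,\dots,a_N$. If $A_i\ge a_i-\epsilon_i$ for all $i<N$, then*
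$$a_N\ge A_1-\sum_{i<N}\frac{\epsilon_i}{N-i}.$$

***Proof*** We have $(N-i)A_{i+1}=(N-i+1)A_i-a_i\ge(N-i)A_i-\epsilon_i$. Divide by $N-i$ and sum. □

***Proof of Theorem 1*** Let $\sigma_m=\sum_{i\le m}\delta_{x_i}$ and $J_m=I(\sigma_m,x_{m+1})=\min_xI(\sigma_m,x)$. Note that $\int gp=0$. Average the upper bound of Lemma 1(a) over the mixing measure of $(1\mp g)p$, and use $\log t\le t-1$:
$$J_m\le\int(1\mp g)\,p\log\frac{f_m+b/m}{p}\le\frac{2B}{m}\mp\int gf_m.\tag{A.2}$$
For $g=0$ the same argument gives $J_m\le B/m$. This proves finiteness by induction, and summation gives the divergence bound.

Apply Lemma 1(c) to $\sigma_m$ and the points $x_{m+1},\dots,x_{n+1}$, with $T=n-m+1$ and $\lambda=\log(1+T/m)$. We obtain
$$\sum_{t=m}^nJ_t=\Phi(\sigma_{n+1})-\Phi(\sigma_m)\ge T(J_m-B/m).$$
Also $\sum_{t=1}^nJ_t\ge-D_1$. By Lemma 2,
$$J_n\ge-\frac{D_1}{n}-\sum_{m<n}\frac{B}{m(n-m)}\ge-\frac{D_1+2B(1+\log n)}{n}.$$
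Together with (A.2), this proves (1). □

### A.2 The kernel and some conventions

We prove Theorems 2 and 4 together, taking $e_m=0$ for Algorithm 1. Put $s=d+1$ and $r=2s$. Fix $\alpha<1/s$ with $\log(h_m/h_{m+1})\le\alpha/m$ for large $m$. Then
$$h_m/h_n\le C(n/m)^\alpha\qquad(m\le n).\tag{A.3}$$

The Fourier transform of $K_h$ is $(1+h^2|\xi|^2)^{-s/2}$. Thus convolution with $K_h$ is inverted on $\mathcal P^r$ by
$$K_h^{-1}\psi=K_h*(1-h^2\Delta)^s\psi.$$
Let $G_h$ be the probability density with transform $(1+h^2|\xi|^2)^{-1}$, which is an exponential scale mixture of normal densities. Differentiating $K_h$ and its transform gives
$$-h\,\partial_hK_h=s(K_h-G_h*K_h),\qquad (G_h*K_h)(x)=\frac{1+|x|/h}{s}K_h(x).\tag{A.4}$$
Consequently, for $h'\le h$, we have $K_h=Q_{h,h'}*K_{h'}$, where $Q_{h,h'}$ is the compound Poisson law with Lévy measure $s\int_{h'}^hG_a\,da/a$. It has an atom of mass $(h'/h)^s$ at zero. In particular, $\|K_h-K_{h'}\|_1\le2s\log(h/h')$.

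From now on $n$ is large. Unless stated otherwise, $n/4\le m\le n$, and all bandwidths lie in $[h_{n+1},h_{\lfloor n/4\rfloor}]$, so they are comparable to $h_n$. We use the following notation.

- We write $\eta=\eta_n$. Thus $1/n\le\eta\le Cn^{\alpha s-1}$.
- The letter $L$ denotes a bound $C(\log n)^C$ that may change from line to line. Thus $Lh^a\to0$ for each $a>0$.
- A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.
- We put $R=(\log n)^{2/\gamma}$, $\Omega=\{|y|\le R\}$ and $U=\{f\ge\eta\}$. By (A2), $\{f\ge\eta/4\}\subset\Omega/2$.

Call a law *short* if it is a convolution of at most four laws of the forms $K,G,Q$. If $Z$ has a short law, then $Ee^{c|Z|/h}\le C$. For $G$ and $Q$, this follows from Jensen's inequality and the explicit forms of $G*K$ and $Q*K$. Hence $P(|Z|>\sqrt h)\le Ce^{-c/\sqrt h}$, which remains negligible after multiplication by $e^L$. On $2\Omega$ we have $|V|+|\nabla V|\le L$. We record four consequences.

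**(F1)** If $S$ is short, then uniformly on $\Omega$,
$$S*f=(1+o(1))f,\qquad S*\{(1+|\cdot|)^Cf\}\le Lf.$$
To see this, split the convolution at $|Z|=\sqrt h$. The second bound applies to the derivatives of $f$ up to order $r+2$.

**(F2)** Let $\mu$ be a probability measure on $\Omega/2$, or the measure $(1+|y|)^Cf(y)\,dy$. For short $S$, the integral of any fixed polynomial against $S*\mu$ outside $3\Omega/4$ is negligible.

**(F3)** For all $h\le h_1$,
$$c|y|^\gamma-C\le-\log p_h(y)\le C(1+|y|)^C.$$
For $p_h=K_h*f$, the lower bound follows by splitting at $|Z|=|y|/2$, and the upper bound from Jensen's inequality. For the bandwidths under consideration, $-K_h*\log p_h=V+o(1)$ uniformly on $\Omega$. This is clear for $p_h=f$. In the other case the left side lies between $-\log(K_h*p_h)$ and $K_h*K_h*V$.

If $\varphi=K_h*\mu$ for a probability measure $\mu$ on $\Omega/2$, then $|\log(\varphi/p_h)|\le Cn(1+|y|)^C$. So (F2) lets us discard the parts outside $\Omega$ of the logarithmic integrals below.

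**(F4)** Let $p$ be either target at any of these bandwidths, and let $\tau=\log(h/h')$. On $\Omega$, the derivatives of orders $0,\dots,r$ of
$$\frac{G_h*p}{p}-1\qquad\text{and}\qquad\frac{Q_{h,h'}*p}{p}-1$$
are bounded by $Lh^2$ and $Lh^2\tau$, respectively. This follows from (F1) and the identities
$$G_h*p-p=h^2G_h*\Delta p,\qquad Q_{h,h'}*p-p=s\int_{h'}^ha\,G_a*Q_{a,h'}*\Delta p\,da.$$

Finally, define
$$W(\varphi,p)=\sup_{\|g\|_{C^r}\le1}\left|\int g(\varphi-p)\right|\le2.$$
Let $\varphi$ be as in (F3), and let the derivatives of $\zeta$ of orders $0,\dots,r$ be bounded by $A\le L$ on $\Omega$. A cutoff equal to one on $3\Omega/4$ gives
$$\left|\int_\Omega\zeta(\varphi-p)\right|\le CA\,W(\varphi,p)+\text{negligible}.\tag{A.5}$$

### A.3 Divergence and space filling

Write $\Phi_h$ and $I_h$ for the quantities of Sect. A.1 with $k_x=K_h(\cdot-x)$ and $p=p_h$. Let $\mu_m=\sigma_m/m$. At step $m$ we abbreviate
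$$h=h_{m+1},\quad\varphi=K_h*\mu_m,\quad p=p_h,$$
and set
$$I_m(x)=I_h(\sigma_m,x),\quad J_m=I_m(x_{m+1}),\quad I_m^*=\inf_UI_m,\quad W_m=W(\varphi,p).$$

Let $\hat p$ be the target formed from $fe^{-e_m}$, and put $\varepsilon_m=K_h*\log(p/\hat p)$. Then $|\varepsilon_m|\le C$, and $x_{m+1}$ minimizes $I_m+\varepsilon_m$ to within $\eta_{m+1}$. In particular,
$$J_m\le\inf_xI_m(x)+C.\tag{A.6}$$

For all $m\ge n_0$, Lemma 1(a) and (F3) give
$$I_m(0)\le C\log(m+1),\qquad I_m(x)\ge c|x|^\gamma-C\log(m+1).$$
Hence $|x_{m+1}|^\gamma\le C\log(m+1)$, and $x_1,\dots,x_{n+1}\in\Omega/2$.

Put $b(y)=\sup_{x\in\Omega}K_h(y-x)$ and $\ell=\log\{(\varphi+b/m)/p\}$. Then $\int b\le Lh^{-d}$, and Lemma 1(a) gives
$$-L\le I_m\le K_h*\ell\le L\quad\text{on }\Omega.\tag{A.7}$$

**Lemma 3** $I_m^*+W_m/4\le L\eta$.

***Proof*** Let $\|g\|_{C^r}\le1$ and $\bar g=g-\int gp$. The density $\psi=(1-\bar g/4)p$ lies between $p/2$ and $3p/2$. Put $\nu=K_h^{-1}\psi$, so that $\int\nu=1$.

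By (F1), $\nu=K_h*\psi+O(Lh^2f)$ on $\Omega$, so $0\le\nu\le2f$ there. Its mass on $\Omega\setminus U$ is at most $L\eta$, and its contribution outside $\Omega$ is negligible. By (A.7),
$$I_m^*-L\eta\le\int\nu\,(K_h*\ell)=\int\psi\ell\le\int\Big(1-\frac{\bar g}{4}\Big)\Big(\varphi+\frac bm-p\Big)\le L\eta-\frac14\int g(\varphi-p).$$
Take the supremum over $g$. □

Lemma 3 with $n=m$, together with (A.6), shows that $J_m\le C$ for all $m\ge n_0$.

**Lemma 4** *At most $Ln\eta$ of the points $x_1,\dots,x_{n+1}$ lie in $\{f<2\eta\}$.*

***Proof*** The function $\log\varphi$ is $1/h$-Lipschitz. Lemma 1(a), (F3) and $J_m\le C$ therefore give $\varphi(x_{m+1})\le Cf(x_{m+1})$ at every sufficiently late step $m$. So, for every such $m\le n$, at most
$$Cmh_{m+1}^df(x_{m+1})\le Cnh_n^df(x_{m+1})$$
earlier points lie within $h_{m+1}$ of $x_{m+1}$. Here we used (A.3).

Cover $\Omega$ by at most $Lh_n^{-d}$ cubes of diameter $h_{n+1}$. In each cube, apply this bound to the last point that lies in $\{f<2\eta\}$. The cube contains at most $C(1+nh_n^d\eta)$ such points. Since $nh_n^d\eta=1/h_n\ge1$, summing proves the lemma. □

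Let $\Psi_m=\Phi_{h_m}(\sigma_m)$, so that $\Psi_{m+1}=\Phi_{h_{m+1}}(\sigma_m)+J_m$. Write
$$Q_{h_m,h_{m+1}}=\theta\delta_0+Q^\circ,\qquad\theta=(h_{m+1}/h_m)^s.$$
The measure $Q^\circ$ is nonnegative, with mass $1-\theta\le\alpha s/m$. Hence $\kappa_m=\theta-m(1-\theta)$ lies in $[c,1]$ for some $c>0$.

**Lemma 5**
$$\theta\Psi_{m+1}\le\Psi_m+\theta J_m-m\int_\Omega I_m\,d(Q^\circ*\mu_m)+L(\eta+h^2W_m).$$

***Proof*** We have $f_m=\theta\varphi+Q^\circ*\varphi$. Since $D(f_m\|\varphi)\ge0$,
$$D(f_m\|p)\ge\theta D(\varphi\|p)+\int(Q^\circ*\varphi)\log\frac\varphi p.$$
For $|z|\le2R$ we have $K_{h_m}(z)/K_h(z)\le1+L/(nh)$. Thus $Q^\circ*\varphi\le L\varphi/(nh)$ on $\Omega$. Using $\log(\varphi/p)\ge\ell-b/(m\varphi)$ there, and then (A.7), we obtain
$$m\int(Q^\circ*\varphi)\log\frac\varphi p\ge m\int_\Omega I_m\,d(Q^\circ*\mu_m)-L\eta.$$

Next,
$$mD(f_m\|p)=\Psi_m+m\int f_m\log(p_{h_m}/p).$$
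The last term vanishes under the original criterion. Under the smoothed criterion it is at most
$$m\int_\Omega(f_m-p)(p_{h_m}/p-1)+\text{negligible}\le L(\eta+h^2W_m),$$
by (F4), (A.5) and $\|f_m-\varphi\|_1\le C/n$. Combining these bounds proves the lemma. □

**Lemma 6** *Every $x$ with $f(x)\ge\eta/4$ lies within $C_0h_n\log n$ of one of $x_1,\dots,x_{\lfloor n/2\rfloor}$, for a constant $C_0$. Moreover, $\Psi_n\le Ln\eta$.*

***Proof*** Put $E_m=h_m^s\Psi_m\ge0$. Lemma 5, (A.6) and $W_m\le2$ give, for all large $m$,
$$E_{m+1}\le E_m+h_m^s(\kappa_mJ_m+C).\tag{A.8}$$
Since $J_m\le C$ and $\alpha s<1$, summation and (A.3) show that $E_n\le Cnh_n^s$.

Suppose that $x$ violates the first assertion, with $C_0$ sufficiently large. For $n/4\le m<\lfloor n/2\rfloor$ we then have $\varphi(x)\le K_h(0)/n$, and hence
$$\varphi(y)+k_x(y)/m\le Ce^{|y-x|/h}/(nh^d).$$
By (A.6), Lemma 1(a) and (F3),
$$J_m\le C-\log\{nh^df(x)\}\le C+\log h_n.$$
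Summing (A.8) over these $m$ gives $E_{\lfloor n/2\rfloor}\le nh_n^s(C+c\log h_n)<0$, a contradiction.

Now let $n/2\le m\le n$. We claim that
$$|\varepsilon_m|\le L\eta\quad\text{on }U.\tag{A.9}$$
This is trivial for Algorithm 1. For Algorithm 2 we use the standard local polynomial argument (see Wendland 2005). Fix a finite subset of the open unit ball that is unisolvent for polynomials of degree less than $q$. Its interpolation constants stay bounded under sufficiently small perturbations.

Given $y$ with $f(y)\ge\eta/2$, rescale this set into the ball of radius $\rho=C_1h_n\log n$ about $y$. That ball lies in $\{f\ge\eta/4\}$. If $C_1$ is large, the first assertion provides a small perturbation of the set consisting of zeros of $e_m$. The Taylor polynomial of $e_m$ at $y$, of degree $q-1$, is $O(\rho^q)$ at these zeros. Hence $|e_m(y)|\le C\rho^q\le L\eta$, by (S2). The set $\{f\ge\eta/2\}$ contains the $2\sqrt h$-neighbourhood of $U$. Splitting the convolutions that define $\varepsilon_m$ at distance $\sqrt h$ now gives (A.9).

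Call step $m$ *good* if $x_{m+1}\in U$, and *bad* otherwise. By (A.9),
$$J_m\le I_m^*+L\eta+C\,\mathbf 1\{m\text{ is bad}\}.\tag{A.10}$$
By Lemma 4 and the tail bound for short laws, $(Q^\circ*\mu_m)(U^c)\le L\eta/n$. Therefore
$$m\int_\Omega I_m\,d(Q^\circ*\mu_m)\ge m(1-\theta)I_m^*-L\eta.$$
Lemma 5 now gives
$$\theta\Psi_{m+1}\le\Psi_m+\kappa_mI_m^*+L(\eta+h^2W_m)+C\,\mathbf 1\{m\text{ is bad}\}.$$
By Lemma 3 and $Lh^2\to0$, we have $\kappa_mI_m^*+Lh^2W_m\le L\eta$. There are at most $Ln\eta$ bad steps. Multiplying by $h_m^s$ and summing yields
$$E_n\le E_{\lceil n/2\rceil}+Ln\eta h_n^s=E_{\lceil n/2\rceil}+L.$$
Iterating $O(\log n)$ times gives $E_n\le L$, which is the second assertion. □

### A.4 The integration error

We first bound the effect of the bandwidth on an estimator that is already close to its target.

**Lemma 7** *Let $\mu$ be a probability measure on $\Omega/2$. Put $\varphi=K_h*\mu$, $p=p_h$ and $v=\sqrt\varphi-\sqrt p$. Then*
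$$|h\,\partial_hD(\varphi\|p)|\le L\{\|v\|_2^2+h^2W(\varphi,p)\}+\text{negligible}.$$

***Proof*** Write $G=G_h$ and $\zeta=1-(G*p)/p$. By (A.4),
$$-\frac hs\,\partial_hD(\varphi\|p)=\int(\varphi-G*\varphi)\log\frac\varphi p-\chi\int\zeta\varphi,$$
where $\chi=1$ under the smoothed criterion and the last term is absent otherwise.

When $\chi=1$, $\zeta$ grows at most polynomially, uniformly in $h$. Indeed, (A.4) gives $G*p\le(1+t)p+Ce^{-t/2}$ for every $t>0$, and by (F3) we may take $t=C(1+|y|)^C$. This bound and (F3) justify differentiation under the integral. Since $\int\zeta p=0$, (F2), (F4) and (A.5) bound the last term as required.

Let $w=\max\{\log(\varphi/p),-\log^2n\}$ on $\Omega$, and $w=0$ elsewhere. Then $|w|\le L$. By (A.4), $G*\varphi\le L\varphi/h$ on $\Omega$. Also $t|\log t|$ is negligible for $t\le e^{-\log^2n}$. Replacing the logarithm by $w$ in the first integral therefore causes a negligible error.

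On $\Omega$,
$$(\varphi+p)w^2\le Lv^2,\qquad|\varphi-p-pw|\le Lv^2.\tag{A.11}$$
These inequalities follow from Taylor's formula when $1/2\le\varphi/p\le2$, and from $v^2\ge c(\varphi+p)$ otherwise.

Now decompose
$$\varphi-G*\varphi=(\varphi-p)-G*(\varphi-p)+\zeta p.$$
By Cauchy–Schwarz and (A.11), $\int|(\varphi-p)w|\le L\|v\|_2^2$. Next,
$$|G*(\varphi-p)|\le G*v^2+2(G*v^2)^{1/2}(G*p)^{1/2},$$
and $G*p\le2p$ on $\Omega$. Hence the second term also contributes at most $L\|v\|_2^2$. Finally, (A.11) gives
$$\int\zeta pw=\int_\Omega\zeta(\varphi-p)+O(L\|v\|_2^2),$$
and (F4) and (A.5) complete the proof. □

**Lemma 8** $W_n\le L\eta_n$.

***Proof*** Put $W^*=\max_{n/2\le m\le n}W_m$. Let $\epsilon$ denote a bound of the form $L(\eta+h_n^2W^*)$.

*Step 1: choosing the final time.* Give each step in $[n/2,n]$ the score $+1$ if it is good and $-1$ if it is bad. Let $n'$ maximize the cumulative score. There are at most $Ln\eta=o(n)$ bad steps, so $n-n'\le Ln\eta$. Moreover, at least half of the steps in every interval $[m,n']$ with $m\ge n/2$ are good. In particular, $n'$ is good.

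List the good steps in $[n/2,n']$ as $t_1<\dots<t_N=n'$, where $N\ge n/4$. Put
$$y_j=x_{t_j+1},\qquad h^{(j)}=h_{t_j+1},\qquad a_j=I^*_{t_j}.$$
Fix $i$, and let $m=t_i$ and $T=N-i+1$. Then $t_N-t_i\le2T$, so $\log(h^{(i)}/h^{(N)})\le CT/n$. For $i\le j\le N+1$, set
$$\sigma^{(j)}=\sigma_m+\sum_{l=i}^{j-1}\delta_{y_l}.$$
We bound
$$\Gamma_i=\Phi_{h^{(N)}}(\sigma^{(N+1)})-\Phi_{h^{(i)}}(\sigma_m)$$
from both sides.

*Step 2: the upper bound.* For $j\le N$, $\sigma^{(j)}$ is obtained from $\sigma_{t_j}$ by deleting at most $Ln\eta$ points. Lemma 1(b) and (A.10) give
$$I_{h^{(j)}}(\sigma^{(j)},y_j)\le a_j+L\eta.$$

Let $i<j\le N$ and $h\in[h^{(j)},h^{(j-1)}]$. The estimator on $\sigma^{(j)}$ with bandwidth $h$ is within $L\eta$ of $f_{t_j}$ in $L^1$, and $p_h$ is within $L\eta$ of $p_{h_{t_j}}$. The squared Hellinger distance is bounded both by the $L^1$ distance and by the divergence. By Lemma 6, the quantities in Lemma 7 therefore satisfy $\|v\|_2^2\le L\eta$ and $W\le W^*+L\eta$. Hence
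$$\Phi_{h^{(j)}}(\sigma^{(j)})-\Phi_{h^{(j-1)}}(\sigma^{(j)})\le n\epsilon\log(h^{(j-1)}/h^{(j)}).$$
Adding these inequalities gives
$$\Gamma_i\le\sum_{j=i}^Na_j+T\epsilon.\tag{A.12}$$

*Step 3: the lower bound.* Use the notation of step $m$, so that $h=h^{(i)}$. Let
$$u_+=K_h*\sigma^{(N+1)},\qquad p'=Q_{h,h^{(N)}}*p_{h^{(N)}}.$$
Convolving both arguments with a probability law cannot increase the divergence. Thus
$$\Phi_{h^{(N)}}(\sigma^{(N+1)})\ge\int u_+\log\frac{u_+}{(m+T)p'}.$$
Under the smoothed criterion $p'=p$. Under the original criterion, (F4) bounds $p'/p-1$ and its derivatives up to order $r$ by $Lh^2T/n$ on $\Omega$.

Define $\lambda=\log\{(m+T)p'/(mp)\}$ on $\Omega$, and $\lambda=0$ elsewhere. Since $Lh^2\to0$, we have $0\le e^\lambda-1\le CT/n$. Lemma 1(c) applies. All $y_j$ lie in $U$, so $I_m(y_j)\ge a_i$. Up to a negligible error,
$$\Gamma_i\ge Ta_i+T-\int(m\varphi+b)(e^\lambda-1).$$
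The term involving $b$ is at most $LT\eta$. Since $\int p'=\int p=1$, the other term equals
$$T+(m+T)\int_\Omega(p'/p-1)(\varphi-p)+\text{negligible}.$$
By (A.5), this is at most $T+T\epsilon$. Therefore
$$\Gamma_i\ge Ta_i-T\epsilon.\tag{A.13}$$

*Step 4: conclusion.* By (A.12) and (A.13), the mean of $a_i,\dots,a_N$ is at least $a_i-\epsilon$ for every $i$. Lemma 6 and (A.7) give
$$\Gamma_1\ge J_{t_1}-\Psi_{t_1+1}\ge-Ln\eta.$$
So (A.12) shows that the mean of all the $a_j$ is at least $-\epsilon$. Lemma 2 now yields $I^*_{n'}\ge-C\epsilon\log n$.

Lemma 3 turns this into a bound on $W_{n'}$. Since $n-n'\le Ln\eta$, we also have $W_n\le W_{n'}+L\eta$. Thus, for fixed constants $A$ and $a$ and all large $n$,
$$W_n\le A(\log n)^a\Big(\eta_n+h_n^2\max_{n/2\le m\le n}W_m\Big).$$
Put $\omega_n=W_n/\{(\log n)^a\eta_n\}$. We have $\eta_m\le C\eta_n$ in this range, and $h_n^2(\log n)^a\to0$. Hence $\omega_n\le A+\frac12\max_{2\le m\le n}\omega_m$ for large $n$, so $\omega_n$ is bounded. □

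### A.5 The remaining proofs

***Proof of Theorems 2–4*** For both algorithms, Lemma 6 gives parts (a) and (c) of Theorem 2. Replacing $h_{n+1}$ by $h_n$ changes $W_n$ by $O(1/n)$. Lemma 8, (A.5) and (F2) then give part (b), uniformly over functions that share the same polynomial bounds on their derivatives.

Let $g\in\mathcal P^{2r}$, $h=h_n$ and $g_h=K_h^{-1}g$. The functions $g_h$ lie in $\mathcal P^r$ with common bounds. Hence
$$\frac1n\sum_{i=1}^ng(x_i)=\int g_hf_n=\int g_hp_h+\tilde O(\eta_n).$$
If $p_h=K_h*f$, the last integral equals $\int gf$. If $p_h=f$, note that $K_h$ is symmetric with covariance $sh^2$ times the identity. Taylor's formula then gives
$$g_h=g-\frac s2h^2\Delta g+O\big(h^4(1+|y|)^C\big).$$
This proves Theorem 3 for both algorithms, and with it Theorem 4. □

***Proof of Proposition 1*** (a) Put $a=\int gf$. Then $|a|<1$, and
$$|(n+1)\mathrm{Err}_{n+1}(g)-n\,\mathrm{Err}_n(g)|=|g(x_{n+1})-a|\ge1-|a|.$$
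This proves the first assertion. For the second, put $\beta_n=(1+h_n^2)^{s/2}$. Then
$$n\beta_n\int g(f_n-f)=\sum_{i\le n}g(x_i)-n\beta_na.$$
Since $(n+1)\beta_{n+1}-n\beta_n\to1$, the same argument applies.

(b) Write $h=h_n$ and $t=c_0/(nh^d)$, with $c_0$ small. Choose $x_0$ with $f(x_0)=t$. By (F1), there is a ball $A$ about $x_0$, of radius $1/L$, such that $t/2\le p_h\le2t$ on the concentric ball of twice the radius.

Suppose that $A$ contains $N$ of the points, and put $v=\sqrt{f_n}-\sqrt{p_h}$. On the union of the balls of radius $h$ about these points, $f_n\ge c_d/(enh^d)\ge4p_h$. This union has $f_n$-mass at least $cN/n$. Therefore $\|v\|_2^2\ge cN/n$.

On the concentric ball $A'$ of half the radius, the $f_n$-mass is at most $N/n$ plus a negligible term. Hence
$$\frac t2|A'|\le\int_{A'}p_h\le2\|v\|_2^2+2\int_{A'}f_n\le C\|v\|_2^2+\text{negligible}.$$
The result follows from $D(f_n\|p_h)\ge\|v\|_2^2$. □
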